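\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}

\begin{document}

\begin{flushleft}
{\LARGE On the Classification Capability of ResNets via Distance Functions}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
This paper gives a short proof of the theorem of Huang (2022) that a sufficiently wide and deep ResNet can classify any finite multi-category data set. The output unit of each category computes the distance from the input to the other categories, truncated at 1. The solution is written down directly from the data, with no projection direction, separating hyperplane, linear system or sufficiently large constant to be found. Its weights are $0$ or $\pm1$ and do not depend on the positions of the data points. The same construction also yields universal approximation.

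\section{Introduction}
The \textsl{residual network} (ResNet) of \citet{He2016} is built from blocks in which a shortcut connection and a small subnetwork are added together before a rectified linear unit (ReLU) is applied. \citet{Huang2022} regarded the subnetwork as a gate, and based an interpretation of the architecture on the following result (theorem 1 there): every finite multi-category data set can be classified by a ResNet whose widths and depth are large enough. This paper simplifies the proof of that theorem.

\subsection{Related Work}
\citet{Huang2022} covered each category by convex polytopes avoiding the other categories. Each polytope receives a ResNet with one block per facet, whose biases and gate weights are taken sufficiently large in absolute value. These networks are then brought to a common depth, merged, and followed by a readout layer. For a different residual model, \citet{Hardt2017} fitted normalized and separated data by means of a random projection and surrogate labels.

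An ordinary ReLU network is a ResNet in the sense of \citet{Huang2022} with its gates switched off, so interpolation theorems for ordinary networks also imply the result. These give the shortest earlier proofs known to us. \citet[theorem 1]{Zhang2017} chose a direction along which the data have distinct projections, sorted the projections, and solved a triangular system. A standard variant replaces the system by a sum of hat functions narrower than the gaps between the projections; see \citet[appendix A.1]{Nandakumar2026} for the one-dimensional step. \citet[propositions 2 and 4]{Hanin2017} removed extreme points of the convex hull one at a time, using sufficiently steep affine functions. Other works, such as \citet{Yun2019} and \citet{Yang2026}, aim at small networks, which is not our purpose.

The constructions closest to ours use distances. \citet[section 3.1]{Beck2019} and \citet[section 9.2.3]{Petersen2024} realized Lipschitz extensions of the type of \citet{McShane1934} by ReLU networks. They fix a Lipschitz constant for the data, verify that the extension interpolates, and compose networks for the $\ell^1$ norm with networks for maxima or minima. \citet{Yang2020} and \citet{Zhang2021} used distances to the categories for robust classification, the latter with special distance units. Minima and maxima were computed by residual blocks in \citet{Lin2018} and \citet{Murari2025}, and accumulated layer by layer in \citet{Hanin2017}.

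Thus the two identities used below, for an absolute value and for a minimum, are well known. Our observation is that they already suffice. The theorem prescribes only the data points at which each output vanishes, and the distance to the \textsl{other} categories vanishes at exactly those points. The step of fitting the labels, and every choice needed for it, can therefore be omitted.

\subsection{Arrangement of this Paper}
Section 2 recalls the model. Section 3 contains the whole proof of the classification theorem. The remaining sections are by-products: section 4 treats universal approximation, section 5 interprets the solution, and section 6 gives two variants of it. Section 7 concludes.

We write $\sigma(s)=\max(0,s)$, applied entrywise to vectors, and $\|\vx\|_1=\sum_r|x_r|$.

\section{Model Description}
This section states the model of \citet{Huang2022} unit by unit, for gate networks of one layer.

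\begin{dfn}
A block with input vector $\vh$ is a map each of whose output units has the form
\begin{equation}\label{unit}
\sigma\bigl(A(\vh)+\alpha\,\sigma(B(\vh))\bigr),
\end{equation}
where the affine functions $A$, $B$ and the number $\alpha$ are set separately for each unit. The term $\sigma(B(\vh))$ is the gate of the unit, and the linear parts of the functions $A$ are the rows of the shortcut matrix. A block is called simplest if this matrix is the identity.
\end{dfn}

\begin{rmk}
\citet{Huang2022} also allows deeper gate networks, although the solution constructed there has one-layer gates. Restricting to them only strengthens an existence theorem.
\end{rmk}

\begin{dfn}
A ResNet of depth $\rho\ge3$ and widths $n_1,\dots,n_\rho$ is a composition of $\rho-1$ blocks, the $\nu$th of which maps $\mathbb{R}^{n_\nu}$ to $\mathbb{R}^{n_{\nu+1}}$. Its input dimension is $n=n_1$.
\end{dfn}

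\noindent
\textbf{Example}. With $\alpha=0$ and $B=0$, expression \ref{unit} is an ordinary ReLU. Since every layer after the input is nonnegative, such a unit with $A(\vh)=h_r$ \textsl{copies} the $r$th unit of that layer.

\begin{dfn}
A $k$-category data set is a nonempty finite set $D\subset\mathbb{R}^n$ partitioned into $D_1,\dots,D_k$. A ResNet classifies $D$ if it has output units $z_1,\dots,z_k$ such that $z_i$ is positive on $D_i$ and zero on $D\setminus D_i$.
\end{dfn}

This is the property established in the proofs of proposition 2 and theorem 1 of \citet{Huang2022}. In particular, it makes each category linearly separable from the rest in the output layer.

\section{Distance-Solution Construction}
The solution uses a gate that reads the very unit it controls.

\begin{lem}\label{min}
For $z,d\ge0$,
\begin{equation}\label{step}
\sigma\bigl(z-\sigma(z-d)\bigr)=\min(z,d).
\end{equation}
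\end{lem}
\begin{proof}
The left side is $\sigma(z)=z$ if $z\le d$, and $\sigma(d)=d$ otherwise.
\end{proof}

\begin{thm}\label{main}
Let $D\subset\mathbb{R}^n$ be a $k$-category data set of $N$ points. For any depth $\rho\ge N+2$ and any widths $n_2,\dots,n_{\rho-1}\ge 2nN+k$ and $n_\rho\ge k$, there is a ResNet of that architecture which classifies $D$.
\end{thm}
\begin{proof}
On input $\vx$, let the first block output the constants $z_1=\dots=z_k=1$ and, for each $\vp\in D$, the $2n$ entries of $\sigma(\vx-\vp)$ and $\sigma(\vp-\vx)$. Since $\sigma(t)+\sigma(-t)=|t|$, the sum $d_{\vp}$ of these $2n$ units equals $\|\vx-\vp\|_1$.

For each $\vp\in D$, in any order, append a block that replaces
\begin{equation}\label{update}
z_i \quad\text{by}\quad \sigma\bigl(z_i-\sigma(z_i-d_{\vp})\bigr)
\qquad\text{for every $i$ with $\vp\notin D_i$},
\end{equation}
and copies all other units. This has the form \ref{unit}, because $z_i-d_{\vp}$ is a linear function of the current layer. By lemma \ref{min}, the final values are
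\begin{equation}\label{output}
z_i(\vx)=\min\bigl(\{1\}\cup\{\|\vx-\vp\|_1:\vp\in D\setminus D_i\}\bigr),
\end{equation}
which is zero if $\vx\in D\setminus D_i$ and positive otherwise.

Surplus units are set to zero, surplus blocks copy, and the last layer need only retain $z_1,\dots,z_k$.
\end{proof}

\noindent
\textbf{Example}. For the exclusive-or data $D_1=\{(0,0),(1,1)\}$ and $D_2=\{(0,1),(1,0)\}$, the first output is
\[
z_1=\min\bigl(1,\ |x_1|+|x_2-1|,\ |x_1-1|+|x_2|\bigr),
\]
which is 1 on $D_1$ and 0 on $D_2$.

\begin{rmk}
When $n_2=\dots=n_\rho$, all blocks after the first can be taken to be simplest, with the surplus zero units copied as well. The solution then has the form used by \citet{Huang2022}, namely one widening block followed by identity shortcuts with one-layer gates, and it needs no readout layer.
\end{rmk}

\section{ResNet Solution for Function Approximations}
Theorem 2 of \citet{Huang2022} asserts universal approximation by piecewise linear or piecewise constant functions, and is deduced there from \citet{Huang2020}. Both forms follow from the construction of section 3 when points are replaced by small cubes. The resulting formula is of the type of \citet{McShane1934}.

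\begin{thm}\label{approx}
Let $g:[0,1]^n\to[0,M]$ be continuous and let $\varepsilon>0$. There is a ResNet whose output $F$ is piecewise linear, satisfies $|F-g|\le\varepsilon$ on $[0,1]^n$, and is constant on each of finitely many disjoint subcubes of total volume at least $1-\varepsilon$.
\end{thm}
\begin{proof}
Put $\eta=\varepsilon/(n+1)$. Divide $[0,1]^n$ into a grid of closed cubes $C_j$ of side $s$, so fine that $|g(\vx)-g(\vy)|\le\eta$ whenever $\|\vx-\vy\|_\infty\le s$. Let $c_j$ be the value of $g$ at the center of $C_j$, and let $Q_j$ be the concentric closed cube of side $s-2\gamma$, with lower corner $\boldsymbol{a}_j$ and upper corner $\boldsymbol{b}_j$. Take $\gamma\in(0,s/2)$ so small that the cubes $Q_j$ have total volume at least $1-\varepsilon$ and that $L=\eta/\gamma$ satisfies $Ls\ge M$.

Let the first block output $z=M$ and, for each $j$, the entries of $\sigma(\vx-\boldsymbol{b}_j)$ and $\sigma(\boldsymbol{a}_j-\vx)$. The sum $d_j$ of these entries is the $\ell^1$ distance from $\vx$ to $Q_j$. For each $j$, append a block that applies equation \ref{step} with $d=c_j+Ld_j$ and copies the other units. The final value of $z$ is the piecewise linear function
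\begin{equation}
F(\vx)=\min\Bigl(M,\ \min_j\bigl(c_j+Ld_j(\vx)\bigr)\Bigr).
\end{equation}

Let $\vx\in C_j$. If $C_l$ does not meet $C_j$, then $d_l\ge s$, so the $l$th term is at least $M\ge c_j$. If $C_l$ meets $C_j$, then $c_l\ge c_j-\eta$. Since $d_j\le n\gamma$, we obtain
\[
c_j-\eta\le F(\vx)\le c_j+n\eta.
\]
Together with $|g(\vx)-c_j|\le\eta$, this gives $|F(\vx)-g(\vx)|\le\varepsilon$. If moreover $\vx\in Q_j$, then $d_j=0$ and $Ld_l\ge L\gamma=\eta$ for all $l\ne j$. Every term is then at least $c_j$, and $F(\vx)=c_j$.
\end{proof}

\begin{rmk}
The target is taken nonnegative because the output unit is a ReLU. For a target of either sign, add a constant to it and subtract that constant from the output.
\end{rmk}

\section{General Interpretation}
Two properties can be read from the solution of theorem \ref{main}.

\begin{cl}[Role of the weights]\label{weights}
All weights of the solution belong to $\{-1,0,1\}$ and are determined by the architecture and the list of labels. The positions of the data points enter only as the biases $\pm\vp$ of the first block.
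\end{cl}
\begin{proof}
The nonzero units of the first block are $\sigma(1)$ and $\sigma(\pm(x_r-p_r))$. In the later blocks, copies and the updates \ref{update} have no bias and use only the coefficients $0$ and $\pm1$. Which units are updated depends only on the label of $\vp$.
\end{proof}

\begin{rmk}
Corollary \ref{weights} makes the simplification precise. The earlier arguments must first extract something from the geometry of $D$: a family of polytopes, an injective projection, a sequence of extreme points, a smallest gap or a Lipschitz constant. None of these can be fixed in advance for all data sets. Here the only property of the positions that is used is that points with different labels are different. The price is one block per data point, whereas the proofs by projection have bounded depth.
\end{rmk}

\begin{cl}[Role of the depth]
After the blocks belonging to a subset $S\subset D$, the zero set of $z_i$ in the input space is exactly $S\setminus D_i$.
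\end{cl}
\begin{proof}
At that stage equation \ref{output} holds with $S$ in place of $D$.
\end{proof}

Each gate in use therefore switches its unit off at one more point, and the shortcuts retain all earlier exclusions. This agrees with the roles that \citet{Huang2022} assigned to gates, shortcuts and deep layers.

\section{Miscellaneous Solutions}
The distances need not all be stored at once. Computing each one when it is required makes the width independent of the number of data points.

\begin{prp}
Theorem \ref{main} holds with $2n+k$ in place of $2nN+k$.
\end{prp}
\begin{proof}
List $D$ as $\vp_1,\dots,\vp_N$. Let the layer entering the block of $\vp_j$ consist of $z_1,\dots,z_k$, $\vu=\sigma(\vx-\vp_j)$ and $\vv=\sigma(\vp_j-\vx)$; the first block provides this for $j=1$. The entries of $\vu$ and $\vv$ sum to $d_{\vp_j}$, so the update \ref{update} is available. Also $\vu-\vv=\vx-\vp_j$ and $\vu,\vv\ge0$, so for $j<N$ the same block can output
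\begin{align*}
\sigma\bigl(\vu+\vp_j-\vp_{j+1}-\sigma(\vv)\bigr)&=\sigma(\vx-\vp_{j+1}),\\
\sigma\bigl(\vv+\vp_{j+1}-\vp_j-\sigma(\vu)\bigr)&=\sigma(\vp_{j+1}-\vx),
\end{align*}
still with an identity shortcut. Equation \ref{output} follows as before.
\end{proof}

If outputs exactly equal to 0 or 1 are wanted, replace $d_{\vp}$ in the update \ref{update} by $d_{\vp}/\delta$, where $\delta>0$ is a lower bound for the distances between points of different categories. Then $z_i=1$ on $D_i$ and $z_i=0$ on $D\setminus D_i$. The classification theorem does not need this normalization.

\section{Summary}
We proved the classification theorem of \citet{Huang2022} by letting each output unit keep a running minimum of the distances to the points it must reject. The proof rests on the ReLU identities for $|t|$ and $\min(z,d)$, covers every sufficiently large architecture, and specifies all parameters explicitly. Small changes to the same solution give width $2n+k$ and universal approximation.

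\end{document}
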